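\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\noindent{\it Proof.}}{\hspace*{\fill}$\Box$\par\vspace{4mm}}
\numberwithin{equation}{section}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}

\title{A short proof of a corrected sufficient maximum principle for
FBSDE games with delay and noisy memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Dahl's sufficient maximum principle for
two-player games of forward backward stochastic differential equations
(FBSDEs) with jumps, delay, noisy memory and partial information. We work
with square integrable solutions and assume concavity of the maximized
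Hamiltonian, not joint concavity in state and control. The proof consists
of one integration by parts and one three-point inequality. It uses no
supergradients and no envelope theorem. The printed statement needs three
corrections, which concern the opponent's memory, the sign of an adjoint
process, and concavity in random arguments. We show by examples that none
of them can be omitted. Under additional stability and growth bounds, the
same computation gives the necessary maximum principle.
\end{abstract}

\section{Introduction}
\label{sec: introduction}

The purpose of this note is to simplify the proof of the main theorem of
Dahl~\cite{Dahl}. In the game considered there, two players steer a jump
diffusion $X$. Its coefficients depend on the delayed values
$X(t-\delta_j)$ and on the noisy memories
$\int_{t-\delta_j}^t X(s)dB(s)$, $j=1,2$. Each player has a separate flow
of information, and a reward which involves a backward equation driven by
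$X$. Theorem~3.1 of \cite{Dahl} asserts that two controls form a Nash
equilibrium if they maximize the players' conditional Hamiltonians,
provided that the maximized Hamiltonians and the boundary data are
concave. It combines the games of {\O}ksendal and Sulem~\cite{OS} with the
noisy memory model of Dahl et al.~\cite{DMOR}.

As printed in the arXiv text, to which all our references are made, this
theorem is false. Its proof relies on three things which the statement
does not provide, and we correct it accordingly.
\begin{enumerate}
\item[(a)] A player who deviates changes $X$, and with it the opponent's
memory processes. These must therefore enter the player's adjoint equation
and concavity condition. Nothing changes if the player's Hamiltonian does
not depend on them.
\item[(b)] The proof in \cite{Dahl} invokes $\lambda_i(T)\ge0$ for the
forward adjoint process $\lambda_i$. We assume that
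$\varphi_i+\lambda_i(T)h_i$ is concave, where $\varphi_i$ is the bequest
function and $h_i$ is the terminal function of the backward equation. This
follows from that sign and the printed hypotheses.
\item[(c)] The proof in \cite{Dahl} evaluates the maximized Hamiltonian at
random states, so concavity is needed for random arguments. Under full
information this follows from the usual pointwise condition. Under partial
information, concavity for deterministic arguments is not enough.
\end{enumerate}
Section~\ref{sec: examples} has a counterexample for each point. We keep
the rest of the generality: random coefficients, jumps, two memory spans,
arbitrary subfiltrations and possibly nonconvex sets of controls. What can
be concluded from the printed adjoint equation is stated in
Remark~\ref{rem: own}.

Concavity of the maximized Hamiltonian is known as Arrow's condition. The
standard way of using it, see Seierstad and Syds{\ae}ter~\cite{SS} and
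Framstad et al.~\cite{FOS}, is to select a supergradient and identify it
with the gradient of the Hamiltonian by an envelope argument. This is also
the method of \cite{Dahl}, where it has to be applied to an essential
supremum of conditional expectations, at a random point of an infinite
dimensional space. Shorter proofs are available under the stronger
assumption of joint concavity in state and control; see
\cite[Theorem~3.1]{DMOR} and, for recent results on related systems, Li et
al.~\cite[Theorem~3.11]{LLP} and Liu and Wang~\cite[Theorem~4.5]{LW}.

Our simplification is to remove the supergradient and envelope arguments
altogether. We extend the segment from the competing state to the
candidate state a little beyond the candidate, and apply the definition of
concavity to these three points. The maximized Hamiltonian is never
differentiated, and we do not need it to be continuous. What remains is an
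exact formula for the gain from a deviation, which takes one integration
by parts instead of the three separate computations in \cite{Dahl}. The
proof is in Section~\ref{sec: sufficient}. In Section~\ref{sec: necessary}
the same formula gives the necessary principle, under stability and growth
bounds, without variational equations.

Several ingredients are borrowed. Exact formulas of this kind are
classical. Meng et al.~\cite[Lemma~3.1]{MST} use one to treat sufficient
and necessary conditions together for FBSDEs without memory, and both
\cite{MST} and \cite{LLP} pair the forward and backward equations in a
single application of It\^o's formula. Our treatment of the memory terms
is that of \cite{DMOR}, where it is also remarked that Malliavin calculus
can be avoided. The idea behind the three-point inequality, a concave
function touched from below by a smooth one, is familiar from Benveniste
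and Scheinkman~\cite{BS}. Here we use it under a conditional expectation.

\section{The problem}
\label{sec: the_problem}

We work on $[0,T]$ with a Brownian motion $B$, an independent compensated
Poisson random measure $\tilde N$ with L\'evy measure $\nu$, and their
augmented filtration $(\mc F_t)$. The inner product of $L^2(\nu)$ is
written $\langle\cdot,\cdot\rangle$. By $\mb L^2$ we denote the
predictable processes, scalar or Hilbert space valued, which are square
integrable for $dt\times P$. In integrands, c\`adl\`ag processes are
replaced by their left limits.

Player $i$ has a subfiltration $\mc E^{(i)}_t\subseteq\mc F_t$ and a set
$\mc A_i$ of real predictable controls adapted to it. A pair
$\bm u=(u_1,u_2)\in\mc A_1\times\mc A_2$ determines $X$ and
$(W_i,Z_i,K_i)$, $i=1,2$, through
\begin{align}
dX(t)&=b\,dt+\sigma\,dB(t)+\int_{\mb R}\gamma\,\tilde N(dt,d\zeta),
 & X(0)&=x_0, \label{eq: FSDE}\\
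dW_i(t)&=-g_i\,dt+Z_i\,dB(t)+\int_{\mb R}K_i\,\tilde N(dt,d\zeta),
 & W_i(T)&=h_i(X(T)). \label{eq: BSDE}
\end{align}
Here $b,\sigma,\gamma$ are predictable functions of
$(t,X,\bm Y,\bm\Lambda,\bm u)$, with $\gamma$ valued in $L^2(\nu)$, and
$g_i$ depends in addition on $(W_i,Z_i,K_i)$. The function $h_i$ may be
$\mc F_T$-measurable. The components of $\bm Y$ and $\bm\Lambda$ are
\[
Y_j(t)=X(t-\delta_j),\qquad
\Lambda_j(t)=\int_{(t-\delta_j)^+}^tX(s)\,dB(s),\qquad \delta_j\ge0,
\quad j=1,2.
\]
Before time $0$, $X$ is a fixed bounded path. (A contribution to
$\Lambda_j$ from negative times would cancel from all differences below.)
With a possibly random profit rate $f_i$, player $i$ receives
\[
J_i(\bm u)=E\Big[\int_0^Tf_i(t,X,Y_i,\Lambda_i,u_i)\,dt
 +\varphi_i(X(T))+\psi_i(W_i(0))\Big].
\]
A pair is a \emph{Nash equilibrium} if neither player can increase this
reward by changing only their own control. We collect the state variables
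of player $i$ in
\[
S_i=(X,\bm Y,\bm\Lambda,W_i,Z_i,K_i),\quad\text{with values in }
V=\mb R^7\times L^2(\nu).
\]
Points of $V$ are written $\xi=(x,\bm y,\bm\Lambda,w,z,k)$, and a dot
denotes the inner product of $V$.

Fix a candidate pair $\hat{\bm u}$, and mark its state processes with
hats. Given processes $(\lambda_i,p_i,q_i,r_i)$, the Hamiltonian of player
$i$ is the random function
\begin{equation}
\label{eq: Hamiltonian}
H_i(t,\xi,v)=f_i+\lambda_i(t)g_i+p_i(t)b+q_i(t)\sigma
 +\langle r_i(t),\gamma\rangle .
\end{equation}
The coefficients are evaluated at the state $\xi$, the value $v$ of player
$i$'s control, and the opponent's candidate control. We take $H_i$ to be
$C^1$ in $(\xi,v)$, and $h_i,\varphi_i,\psi_i$ to be $C^1$. Put
\[
\hat H_i(t)=H_i(t,\hat S_i(t),\hat u_i(t)),\qquad
\Phi_i(x)=\varphi_i(x)+\lambda_i(T)h_i(x).
\]
The gradient of $H_i$ in $\xi$ at $(\hat S_i(t),\hat u_i(t))$ is denoted
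by $\nabla\hat H_i(t)$, with components $\partial_x\hat H_i(t)$ and so on.
The adjoint equations are
\begin{align}
d\lambda_i(t)&=\partial_w\hat H_i\,dt+\partial_z\hat H_i\,dB(t)
 +\int_{\mb R}\partial_k\hat H_i\,\tilde N(dt,d\zeta),
 &\lambda_i(0)&=\psi_i'(\hat W_i(0)),\label{eq: lambda}\\
dp_i(t)&=\mu_i\,dt+q_i\,dB(t)+\int_{\mb R}r_i\,\tilde N(dt,d\zeta),
 &p_i(T)&=\Phi_i'(\hat X(T)),\label{eq: p}
\end{align}
where, with all derivatives of $\hat H_i$ set to zero after time $T$,
\begin{equation}
\label{eq: mu}
-\mu_i(t)=\partial_x\hat H_i(t)+\sum_{j=1}^2\Big(
 E[\partial_{y_j}\hat H_i(t+\delta_j)\,|\,\mc F_t]
 +\int_t^{t+\delta_j}\mc D_t\big[\partial_{\Lambda_j}\hat H_i(s)\big]ds\Big).
\end{equation}
In \cite{Dahl} this sum has only the term $j=i$. The operator $\mc D$ is
defined as follows.

\begin{remark}
\label{rem: D}
The It\^o integral is an isometry from $\mb L^2$ into $L^2(\mc F_T)$. We
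let $\mc D$ be its Hilbert space adjoint, so that
\begin{equation}
\label{eq: duality}
E\Big[F\int_0^T\phi(t)\,dB(t)\Big]=E\int_0^T\mc D_t[F]\,\phi(t)\,dt,
\qquad F\in L^2(\mc F_T),\ \phi\in\mb L^2 .
\end{equation}
Since $\mc D$ is a contraction, $\mc D_t[a(s)]$ has a jointly measurable
version, square integrable in $(s,t,\omega)$, for every $a\in\mb L^2$. The
conditional Malliavin derivative $E[D_tF|\mc F_t]$ used in \cite{Dahl}
also satisfies \eqref{eq: duality}, see \cite[Proposition~2.1]{DMOR}, and
hence equals $\mc D_t[F]$. This only serves to match the notation; our
proofs use nothing but the definition \eqref{eq: duality}.
\end{remark}

Call a process $dU=a\,dt+c\,dB+\int k\,d\tilde N$ \emph{square integrable}
if $U(0)$ is a constant and $a,c,k\in\mb L^2$. Throughout, solutions are
understood in this usual sense. That is, $X$ and $W_i$ are square
integrable for every admissible pair, $\lambda_i$ and $p_i$ are square
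integrable, and $\nabla\hat H_i\in\mb L^2$. The terms $f_i$ and
$\varphi_i(X(T))$ of $J_i$ are assumed integrable. See
Remark~\ref{rem: L2} for the integrability convention of \cite{Dahl}.

For two square integrable processes, It\^o's product rule gives
\begin{equation}
\label{eq: parts}
E\big[U(T)U'(T)-U(0)U'(0)\big]
 =E\int_0^T\big(Ua'+U'a+cc'+\langle k,k'\rangle\big)dt .
\end{equation}
Indeed, the local martingale in that rule is bounded by
$2\sup|U|\sup|U'|$ plus the time integral of the absolute value of the
above integrand. This bound is integrable by the Doob and Cauchy--Schwarz
inequalities, so the local martingale has mean zero.

\section{Sufficient maximum principle under Arrow's condition}
\label{sec: sufficient}

For an $\mc F_t$-measurable random element $\xi$ of $V$ such that
$\xi-\hat S_i(t)$ is bounded, the maximized Hamiltonian is
\[
\mc H_i(t,\xi)=\esssup_{v\in\mc A_i}
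 E\big[H_i(t,\xi,v(t))\,\big|\,\mc E^{(i)}_t\big].
\]
We call it well defined if
$E[\,|H_i(t,\xi,v(t))|\,|\,\mc E_t^{(i)}]<\infty$ a.s.\ for all such $\xi$
and $v$. Under full information this is automatic.

\begin{theorem}
\label{thm: sufficient}
Let $\hat{\bm u}$ be an admissible pair for which the adjoint equations
\eqref{eq: lambda}--\eqref{eq: mu} have square integrable solutions as
above. Suppose that the following hold for $i=1,2$.
\begin{itemize}
\item (Concavity I) The functions $\psi_i$ and
$\Phi_i=\varphi_i+\lambda_i(T)h_i$ are concave a.s.
\item (Maximum condition) For a.e.\ $t$,
$\mc H_i(t,\hat S_i(t))=E[\hat H_i(t)\,|\,\mc E^{(i)}_t]$ a.s.
\item (Concavity II) For a.e.\ $t$, $\mc H_i(t,\cdot)$ is well defined and
concave: for all random $\xi,\xi'$ as above and $\theta\in(0,1)$,
\[
\theta\,\mc H_i(t,\xi)+(1-\theta)\,\mc H_i(t,\xi')
 \le\mc H_i(t,\theta\xi+(1-\theta)\xi')\quad\text{a.s.}
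\]
\end{itemize}
Then $\hat{\bm u}$ is a Nash equilibrium.
\end{theorem}

\begin{proof}
Let one player, whose index we drop, switch from $\hat u$ to an admissible
control $u$, and let $S$ be the new state. We write $\Delta$ for the
change in any quantity, the adjoint processes being kept fixed. In
particular, $\Delta H(t)=H(t,S(t),u(t))-\hat H(t)$.

\emph{Step 1: the gain.} We claim that
\begin{equation}
\label{eq: gain}
\Delta J=E\int_0^T\big(\Delta H-\nabla\hat H\cdot\Delta S\big)dt
 +E[R_\Phi]+R_\psi ,
\end{equation}
where $R_\Phi=\Delta\Phi-\Phi'(\hat X(T))\Delta X(T)$ and
$R_\psi=\Delta\psi-\psi'(\hat W(0))\Delta W(0)$.

Let $\Pi=p\,\Delta X-\lambda\,\Delta W$. By the boundary conditions,
\[
\Pi(T)-\Pi(0)=\Delta\varphi+\Delta\psi-R_\Phi-R_\psi .
\]
By \eqref{eq: parts}, and since
$\lambda\Delta g+p\Delta b+q\Delta\sigma+\langle r,\Delta\gamma\rangle
=\Delta H-\Delta f$,
\begin{multline*}
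E[\Pi(T)-\Pi(0)]=E\int_0^T\big(\Delta H-\Delta f+\mu\,\Delta X\\
 -\partial_w\hat H\,\Delta W-\partial_z\hat H\,\Delta Z
 -\langle\partial_k\hat H,\Delta K\rangle\big)dt .
\end{multline*}
Now $\Delta X$ vanishes before time $0$. A shift of time in the delay
terms, and \eqref{eq: duality} with Fubini's theorem in the noisy memory
terms, turn \eqref{eq: mu} into
\[
-E\int_0^T\mu\,\Delta X\,dt=E\int_0^T\Big(\partial_x\hat H\,\Delta X
 +\sum_{j}\big(\partial_{y_j}\hat H\,\Delta Y_j
 +\partial_{\Lambda_j}\hat H\,\Delta\Lambda_j\big)\Big)dt .
\]
These three displays together give \eqref{eq: gain}.

\emph{Step 2: its sign.} By Concavity I, $R_\Phi\le0$ and $R_\psi\le0$.
Fix a time $t$ at which the hypotheses hold and $H(t,S,u)$, $\hat H$ and
$\nabla\hat H\cdot\Delta S$ are integrable; almost every $t$ will do. Omit
$t$ from the arguments and write $E_t=E[\,\cdot\,|\mc E_t]$. As
$m\to\infty$ through the positive integers,
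\[
Q_m:=m\big(\hat H-H(\hat S-\Delta S/m,\hat u)\big)
 \longrightarrow\nabla\hat H\cdot\Delta S\quad\text{a.s.}
\]
So the $\mc F_t$-measurable events
$A_n=\{|\Delta S|+\sup_m|Q_m|\le n\}$ increase to an event of probability
one. Put $\eta=\bm 1_{A_n}\Delta S$. The point $\hat S$ is the average of
$\hat S+\eta$ and $\hat S-\eta/m$ with weights in the ratio $1:m$. Hence
the definition of $\mc H$, Concavity II and the maximum condition give
\[
E_t[H(\hat S+\eta,u)]+m\,E_t[H(\hat S-\eta/m,\hat u)]
 \le(m+1)\,\mc H(\hat S)=(m+1)\,E_t[\hat H].
\]
This says that
\[
E_t\big[\bm 1_{A_n}H(S,u)+\bm 1_{A_n^c}H(\hat S,u)-\hat H\big]
 \le E_t[\bm 1_{A_n}Q_m].
\]
Let $m\to\infty$, using $|Q_m|\le n$ on $A_n$, and then let $n\to\infty$.
Conditional dominated convergence yields
$E_t[\Delta H]\le E_t[\nabla\hat H\cdot\Delta S]$. Thus all three terms of
\eqref{eq: gain} are nonpositive, and $\Delta J\le0$.
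\end{proof}

The following remarks relate the theorem to its usual forms. They are not
needed for the proof.

\begin{remark}
\label{rem: cases}
Suppose that $\mc E^{(i)}_t=\mc F_t$, and that $\mc A_i$ consists of
controls with values in a set $U_i$ and contains the constant ones. By
continuity in $v$, we have
$\mc H_i(t,\xi)=\sup_{v\in U_i}H_i(t,\xi,v)$. So Concavity II follows from
Arrow's pointwise condition that this supremum be a concave function on
$V$.

For any subfiltration, Concavity II holds if $\mc H_i$ is well defined,
$\mc A_i$ is convex and $H_i$ is jointly concave in $(\xi,v)$. To see
this, condition the concavity inequality for $(\xi,v(t))$ and
$(\xi',v'(t))$, and take the essential suprema over $v$ and $v'$.
\end{remark}

\begin{remark}
\label{rem: own}
Suppose that, as in \cite{Dahl}, only the term $j=i$ is kept in
\eqref{eq: mu}, and that Concavity II is assumed only with the opponent's
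memory variables frozen at their candidate values. Let $S^\circ$ be $S$
with those two components reset to their candidate values, and assume that
$H(t,S^\circ,u)$ is integrable. Step~1 then gives \eqref{eq: gain} with
$\nabla\hat H\cdot(S^\circ-\hat S)$ in place of
$\nabla\hat H\cdot\Delta S$, and Step~2 applies with $S^\circ$ in place of
$S$. Therefore
\begin{equation}
\label{eq: own}
\Delta J\le E\int_0^T\big(H(t,S,u)-H(t,S^\circ,u)\big)dt .
\end{equation}
The proof in \cite{Dahl} treats the right-hand side as zero. Whenever it
is nonpositive for all deviations, we obtain the theorem of \cite{Dahl}
with its own adjoint equation, subject only to the corrections (b) and
(c). This is so if each Hamiltonian is independent of the opponent's
memory. Example~\ref{ex: memory} attains \eqref{eq: own} with both sides
positive.
\end{remark}

\begin{remark}
\label{rem: L2}
For square integrable solutions, the additional $\mc L^2$ condition of
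\cite{Dahl} is not needed. One may instead follow that paper: take the
expectations in Step~1 to be absolutely convergent, with
$\Delta X,\partial_{\Lambda_j}\hat H\in\mb L^2$ as \eqref{eq: duality}
requires, and assume that the products
\[
p\Delta\sigma,\quad p\Delta\gamma,\quad q\Delta X,\quad r\Delta X,\quad
\lambda\Delta Z,\quad\lambda\Delta K,\quad
\partial_z\hat H\Delta W,\quad\partial_k\hat H\Delta W
\]
belong to $\mb L^2$. This is the $\mc L^2$ condition of \cite{Dahl}, once
its misprints $\Delta r,\Delta Y,\Delta\Lambda$ are read as
$\Delta\gamma,\Delta W,\Delta Z$. The only other stochastic integrands in
$d\Pi$ are $r\Delta\gamma$ and $\partial_k\hat H\Delta K$, which are then
integrable for $\nu\times dt\times P$. So the stochastic integrals in
$d\Pi$ again have mean zero, and the proof is unchanged.
\end{remark}

\section{Necessary maximum principle from the same formula}
\label{sec: necessary}

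No concavity was used in deriving \eqref{eq: gain}, so the formula also
gives the derivative of the reward. Fix a player, drop the index, and make
the following assumptions.
\begin{itemize}
\item The control $\alpha\bm 1_{(t_0,T)}$ is admissible for every $t_0$
and every bounded $\mc E_{t_0}$-measurable $\alpha$.
\item For every bounded admissible $\beta$, the control
$\hat u+\varepsilon\beta$ is admissible for small $|\varepsilon|$, and the
resulting changes satisfy
\[
\|\Delta S\|_{\mb L^2}+\|\Delta X(T)\|_{L^2(P)}+|\Delta W(0)|
 =O(|\varepsilon|).
\]
\item There are $G\in\mb L^2$, $G_0\in L^2(P)$ and a constant $C$ such
that, for all $\eta\in V$ and $v,x\in\mb R$,
\begin{align*}
|\nabla_{(\xi,v)}H(t,\hat S(t)+\eta,\hat u(t)+v)|
 &\le G(t)+C(|\eta|+|v|),\\
|\Phi'(\hat X(T)+x)|&\le G_0+C|x|.
\end{align*}
\end{itemize}
The stability bound takes the place of the derivative processes in
\cite[Section~4]{Dahl}. The growth bounds justify differentiation under
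the expectation, which is taken for granted there.

\begin{theorem}
\label{thm: necessary}
Let $\hat{\bm u}$ have adjoint processes as in
Section~\ref{sec: the_problem}, and let the three assumptions above hold.
With the opponent's control fixed, the following are equivalent:
\begin{enumerate}
\item[$(i)$]
$\frac{d}{d\varepsilon}J(\hat u+\varepsilon\beta)|_{\varepsilon=0}=0$ for
every bounded admissible $\beta$.
\item[$(ii)$] $E[\partial_v\hat H(t)\,|\,\mc E_t]=0$ a.s., for a.e.\ $t$.
\end{enumerate}
In particular, $(ii)$ holds if $\hat{\bm u}$ is a Nash equilibrium.
\end{theorem}

\begin{proof}
By \eqref{eq: gain}, the difference
$\Delta J-\varepsilon E\int_0^T\partial_v\hat H\,\beta\,dt$ is the sum of
the integrated first order Taylor remainders of $H$, $\Phi$ and $\psi$.
The last one is $o(\varepsilon)$, since $\Delta W(0)=O(|\varepsilon|)$ is
deterministic. Each of the other two is the integral, over a finite
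measure space, of $F(\eta)-F(0)-\nabla F(0)\cdot\eta$, where $F$ is a
random $C^1$ function and $\|\eta\|_2=O(|\varepsilon|)$. Its absolute
value is at most
\[
\|\eta\|_2\sup_{0\le\theta\le1}\|\nabla F(\theta\eta)-\nabla F(0)\|_2 .
\]
If $\eta_n\to0$ in $L^2$, then $\nabla F(\eta_n)\to\nabla F(0)$ in
measure, and the squares are uniformly integrable by the growth bounds. So
the supremum tends to zero, and
\[
\frac{d}{d\varepsilon}J(\hat u+\varepsilon\beta)\Big|_{\varepsilon=0}
 =E\int_0^T\partial_v\hat H(t)\,\beta(t)\,dt .
\]
Since $\beta$ is adapted to $(\mc E_t)$, $(ii)$ implies $(i)$. Conversely,
apply $(i)$ to $\alpha\bm 1_{(t,T)}$ and $\alpha\bm 1_{(t+\tau,T)}$, with
$\alpha$ bounded and $\mc E_t$-measurable, and subtract. This gives
$E[\int_t^{t+\tau}\partial_v\hat H(s)ds\,|\,\mc E_t]=0$. Divide by $\tau$
and let $\tau\downarrow0$. We obtain $(ii)$ at every Lebesgue point of the
$L^2(P)$-valued function $\partial_v\hat H$.
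\end{proof}

In \cite[Theorem~4.1]{Dahl}, condition $(ii)$ is printed with an
unconditional expectation. That does not imply $(i)$: take full
information, $f_1=B(t)u_1$, all other data zero, and
$\beta=\sgn(B(T/2))\bm 1_{(T/2,T)}$.

\section{Why the three corrections are needed}
\label{sec: examples}

In the following games there are no jumps, $T=1$, $\delta_1=1/4$,
$\delta_2=1/2$, and $X=0$ up to time $0$. Controls take values in
$[-1,1]$. Unless otherwise stated, information is full and all data are
zero. The candidate is $\hat{\bm u}=(0,0)$.

In each game $\hat X=0$, $J_1(0,0)=0$ and $H_2=0$. The adjoint equations
of \cite{Dahl} are solved by $p_i=q_i=0$ and a constant $\lambda_i$, so
its $\mc L^2$ condition holds. The functions $h_i,\varphi_i,\psi_i$ are
concave, and the maximum condition holds because $H_1$ does not depend on
the control. We check the remaining printed hypothesis, concavity of the
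maximized Hamiltonian, and show that $J_1(1,0)>0$. In each game only one
of the points (a), (b), (c) is at fault.

\begin{example}[The opponent's memory]
\label{ex: memory}
Let $b=u_1$, $g_1=y_2$ and $\psi_1(w)=w$. Then $\lambda_1=1$ and
$H_1=y_2$. The printed adjoint equation does not see
$\partial_{y_2}H_1$, and the printed maximized Hamiltonian is
$\hat Y_2(t)=0$. However, $u_1=1$ gives $X(t)=t$ and
\[
J_1(1,0)=\int_{1/2}^1\big(t-\tfrac12\big)dt=\tfrac18 .
\]
\end{example}

\begin{example}[The sign of $\lambda$]
Let $b=u_1$, $h_1(x)=-x^2$ and $\psi_1(w)=-w$. Then $\lambda_1=-1$ and
$H_1=0$. However, $J_1=E[X(1)^2]$, so $J_1(1,0)=1$.
\end{example}

\begin{example}[Random arguments]
Let $\mc E^{(1)}_t$ be trivial, $b=\sigma=u_1$ and
$f_1=\sgn(B(t))\,x^2$. Then $H_1=\sgn(B(t))\,x^2$, whose expectation is
zero for every deterministic $x$. So the maximized Hamiltonian is concave
in deterministic arguments. However, $u_1=1$ gives $X(t)=t+B(t)$, and by
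the symmetry of $B(t)$,
\[
J_1(1,0)=\int_0^12t\,E|B(t)|\,dt>0 .
\]
\end{example}

\section{Conclusion}

With the corrections (a)--(c), the sufficient maximum principle of
\cite{Dahl} follows from the formula \eqref{eq: gain} and the definition
of concavity applied to three collinear points. Without any one of them
the statement fails. Under stability and growth bounds, the same formula
also gives the necessary principle.

\end{document}
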